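# A Sharp Threshold at p = 3/2 for p-Laplacian Regularized Framelet GCNs: Open Sets of Failure and Generic Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The p-Laplacian regularized framelet network (pL-UFG) computes its implicit layer by a message passing iteration, which is the Euler scheme of a non-linear diffusion with step size one. Existing convergence results show that the objective does not increase. We ask whether they can be improved to convergence to the minimizer for almost every input. For $1<p<2$, we prove that a schedule of step sizes in $[1/2,1]$ with this property exists if and only if $p>3/2$. For $p\le 3/2$ we construct open sets of single-channel inputs on which the iteration never meets a singular weight and still converges to the wrong point. The construction works for every fidelity parameter and every schedule, including the original one, on every graph satisfying a mild degree condition. For $p>3/2$ we prove that an arbitrarily small randomization of the step size gives convergence to the minimizer for almost every input, on every graph and with any number of channels.

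## 1 Introduction

Many graph neural networks (GNNs) define a layer as the solution of a regularization problem and compute it by message passing. Fu, Zhao and Bian [10] used the p-Dirichlet energy as the regularizer, so that one model can adapt to both homophilic and heterophilic graphs. Shao et al. [15] combined this implicit layer with graph framelets to obtain pL-UFG. Shi, Shao, Guo, Zhao and Gao [16] then analyzed its convergence and energy, and interpreted its iteration as a discretized non-linear diffusion.

The convergence theorems [10, Theorem 2] and [16, Theorem 1] state that a step does not increase the objective if the fidelity parameter $\mu$ is chosen suitably. They leave open whether the iteration computes the layer. For $1<p<2$ one might expect that it does, because the objective is strongly convex and continuously differentiable. The only visible obstacle is that an edge weight becomes infinite when the graph gradient on that edge vanishes, and this happens on a null set of states. We show that the answer depends on $p$. Our contributions are the following.

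- For $1<p\le3/2$, we construct open sets of inputs on which the iteration converges to a non-minimizer although no graph gradient ever vanishes (Theorem 2). No choice of $\mu$ prevents this. The range includes the value $p=1.5$ used in the experiments of [10, 16].
- On these inputs, truncating the weights at gradient size $\varepsilon$ leaves a fixed error for $\Omega(\varepsilon^{2p-3})$ steps, and for $\Omega(\log(1/\varepsilon))$ steps at $p=3/2$ (Corollary 1).
- We prove that $3/2$ is sharp. For $3/2<p<2$, independent step sizes drawn from any interval in $[1/2,1]$ give almost sure convergence to the minimizer for almost every input (Theorem 3). All nodes share one step size, the weights are not smoothed, and $\mu$ is arbitrary.

Section 2 sets up the model and reviews related work. Section 3.1 contains the examples, Sections 3.2–3.4 prove convergence above the threshold, and Section 3.5 states what remains open. Section 4 concludes.

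## 2 Preliminaries

Table 1 collects the notation introduced below.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $N,\ c,\ d_i$ | Number of nodes, number of channels, degree of node $i$ |
| $u,\ y$ | Degree-normalized state and input |
| $\nabla_eu$ | Difference of $u$ across the edge $e$, whose norm is the *gap* of $e$ |
| $q,\ m_i$ | $2-p$ and $2\mu d_i/p$ |
| $L,\ g$ | Objective and its gradient |
| $T_i,\ s_i$ | Total weight and update direction at node $i$ |
| $\tau_k$ | Step size at iteration $k$ |

**The Implicit Layer.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple graph without isolated nodes, with degree matrix $\mathbf D$. Let $\mathbf Y\in\mathbb R^{N\times c}$ be the output of the framelet convolution. Throughout, $1<p<2$ and $\mu>0$, and we use the p-Laplacian regularizer, which is the choice $\phi(\xi)=\xi^p$ in [16]. Put $u=\mathbf D^{-1/2}\mathbf F$ and $y=\mathbf D^{-1/2}\mathbf Y$. After division by $p$, the objective of the layer is

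$$
L(u)=\frac1p\sum_{e\in\mathcal E}|\nabla_eu|^p+\frac12\sum_i m_i|u_i-y_i|^2 ,
$$

where $|\cdot|$ is the Euclidean norm. With $A(\xi)=|\xi|^{-q}\xi$ and $A(0)=0$, its gradient is

$$
g_i(u)=m_i(u_i-y_i)+\sum_{j\sim i}A(u_i-u_j).
$$

**Message Passing and Its Euler Scheme.** An edge is *tied* if its gap is zero. For a state without ties, set

$$
T_i(u)=m_i+\sum_{j\sim i}|u_i-u_j|^{-q},\qquad s_i(u)=-\frac{g_i(u)}{T_i(u)} .
$$

We study the iteration

$$
u^{k+1}=u^k+\tau_k\,s(u^k). \tag{1}
$$

This is the forward Euler scheme of [16, Section 3.5]. For $\tau_k\equiv1$ it is exactly the pL-UFG iteration

$$
\mathbf F^{(k+1)}=\boldsymbol\alpha^{(k)}\mathbf D^{-1/2}\mathbf M^{(k)}\mathbf D^{-1/2}\mathbf F^{(k)}+\boldsymbol\beta^{(k)}\mathbf Y .
$$

We put $s_i=0$ when $i$ lies on a tied edge, which makes $s$ continuous in $(u,y)$. The orbits in our theorems have no ties, so the results do not depend on this convention.

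**Definition 1 (Reliable Schedule).** A *schedule* is a sequence $(\tau_k)$ in $[1/2,1]$. It is *reliable* for $p$ if, for every graph, every $c$ and every $\mu>0$, the orbit of (1) from $u^0=y$ converges to the minimizer of $L$ for Lebesgue-almost every $y$.

An invertible linear framelet convolution preserves open sets and null sets. In that case our statements about $y$ also hold for the features entering the convolution.

**Related Iterations.** Iterations of this type on graphs go back to Zhou and Schölkopf [18] and Elmoataz, Lézoray and Bougleux [8]. Their classical relative is Weiszfeld's algorithm, for which Kuhn [12] proved convergence to the optimum provided that no iterate hits a singular point. The exceptional starting points are studied in [5, 3].

The closest earlier work known to us concerns Miehle's extension of that algorithm to several facilities. Ostresh [13] proved descent, and Rosen and Xue [14] gave examples of convergence to non-optimal points. Their objective is a sum of distances, so it corresponds to $p=1$ and is not differentiable.

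Convergence is known for modified reweighting methods that solve a linear system at each step [4, 7, 1, 17], and for dynamics that minimize exactly over one node at a time [2, 11]. These results do not cover (1).

## 3 Theoretical Analysis of the Iteration

Our main result is the following dichotomy. Its two halves are Theorems 2 and 3, and its proof is completed in Section 3.4.

**Theorem 1 (Sharp Threshold).** *If $1<p\le3/2$, no schedule is reliable. If $3/2<p<2$ and $J\subseteq[1/2,1]$ is any interval of positive length, a schedule drawn independently and uniformly from $J$ is almost surely reliable.*

Descent itself needs no condition on $\mu$. This follows from the usual majorization argument for reweighting methods (compare [13, 4]).

**Lemma 1 (Descent).** *If $u$ has no ties and $0<\tau\le1$, then*

$$
L(u+\tau s)\le L(u)-\tau(1-\tau)\sum_i|g_i||s_i|-\frac{\tau^2}2\sum_im_i|s_i|^2 .
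$$

*Proof.* Concavity of $t\mapsto t^{p/2}$ gives

$$
L(u+h)\le L(u)+\langle g,h\rangle+\frac12\sum_im_i|h_i|^2+\frac12\sum_e|\nabla_eu|^{-q}|\nabla_eh|^2 .
$$

The last term is at most $\sum_i(T_i-m_i)|h_i|^2$. Take $h=\tau s$ and use $-\langle g_i,s_i\rangle=T_i|s_i|^2=|g_i||s_i|$. ∎

### 3.1 Open Sets of Failure for $p\le3/2$

We first describe the mechanism informally. Suppose two adjacent nodes have almost the same value and are pulled in the same direction by forces that differ by $H>0$. Their gap settles near $(H/2)^{1/(p-1)}$, so they move at a speed of order $H^\gamma$, where

$$
\gamma=\frac{2-p}{p-1}.
$$

If the motion reduces $H$, then $H$ behaves like a solution of $\dot H=-H^\gamma$. Such a solution never reaches zero when $\gamma\ge1$, that is, when $p\le3/2$. The pair then comes to rest while a force is still acting on it.

**Theorem 2 (Failure on an Open Set).** *Let $1<p\le3/2$, $\mu>0$ and $c=1$, and fix any schedule. Suppose $\mathcal G$ has an edge $\{1,2\}$ with $3\le d_1<d_2$, and that node 2 has at least two neighbours other than 1 that are not adjacent to 1. Then there is a nonempty open set of inputs $y$ for which the orbit from $u^0=y$ has no ties and converges to a point that does not minimize $L$.*

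For example, $\mathcal G$ may be the tree in which two adjacent nodes carry two and three leaves.

*Proof.* Let $I=\mathcal V\setminus\{1,2\}$. For $i=1,2$, let $N_i$ be the set of neighbours of $i$ in $I$, and let

$$
f_i=m_i(y_i-u_i)+\sum_{j\in N_i}A(u_j-u_i),\qquad T_i^{\rm out}=m_i+\sum_{j\in N_i}|u_i-u_j|^{-q}.
$$

Write

$$
\delta=u_2-u_1,\quad b=|\delta|^q,\quad H=f_2-f_1,\quad r=\max_{i\in I}\frac{|g_i|}{m_i},\quad \sigma=\max(|s_1|,|s_2|).
$$

Then $|s_i|\le r$ on $I$, and

$$
s_1=\frac{bf_1+\delta}{1+bT_1^{\rm out}},\qquad s_2=\frac{bf_2-\delta}{1+bT_2^{\rm out}} . \tag{2}
$$

We choose first a small $\varphi>0$ and then a large $R$, with $\epsilon:=R^{-q}\le\varphi$. Constants $C$ and implied constants depend only on $\mathcal G,p,\mu$. A prime denotes the value after one step.

*Step 1: a region where the other edges are weak.* Every nontrivial linear combination of the indicators of $N_1$ and $N_2$ takes some nonzero value twice, either on $N_2\setminus N_1$ or on $N_1$. Hence the subspace $\{\chi\in\mathbb R^I:\sum_{N_1}\chi_j=\sum_{N_2}\chi_j=0\}$ lies in none of the hyperplanes $\chi_j=0$ or $\chi_j=\chi_l$. Fix a vector $\chi$ in it with distinct nonzero entries. Choose $\tilde\chi=O(\varphi)$ whose sums over $N_1$ and $N_2$ are $\varphi$ and $\varphi+\varphi^2$. Define $\hat u$ by

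$$
\hat u_1=\hat u_2=0,\qquad A(\hat u_j)=R^{1-q}\chi_j+\tilde\chi_j\quad(j\in I).
$$

There is a constant $c_0>0$ such that, on the box $\mathcal B=\{\|u-\hat u\|_\infty\le c_0R\}$, every edge other than $\{1,2\}$ has gap between $R/C$ and $CR$. On those edges the weights and the derivative of $A$ are $O(\epsilon)$. A step within $\mathcal B$ therefore satisfies

$$
r'\le\tfrac12r+C\epsilon(r+\sigma),\qquad f_i'=f_i-\tau m_is_i+O(\epsilon(r+\sigma)). \tag{3}
$$

*Step 2: a trap.* Suppose that at some time

$$
\|u-\hat u\|_\infty<1,\quad |f_1-\varphi|<\varphi^2,\quad 0<H<2\varphi^2,\quad r<H^\gamma,\quad 0<\delta<\tfrac12H^{\gamma+1}. \tag{4}
$$

We show by induction that from then on

$$
\|u-\hat u\|_\infty\le2,\quad |f_1-\varphi|\le\tfrac12\varphi,\quad 0<H\le4\varphi^2,\quad r\le H^\gamma,\quad 0<\delta\le\tfrac12H^{\gamma+1}. \tag{5}
$$

Assume (5). Since $q(\gamma+1)=\gamma\ge1$, we have $b\le H^\gamma\le H$ and $\delta\le bH$. By (2), $s_i=b(f_1+O(\varphi^2))$ for $i=1,2$. Thus $\sigma\le2\varphi H^\gamma$, and the next state is in $\mathcal B$. Also $m_2s_2-m_1s_1\ge\sigma/C$, because $m_2>m_1$. Now (3) gives

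$$
|H'-H|\le C\varphi H^\gamma,\qquad H'+r'\le H+r-(r+\sigma)/C . \tag{6}
$$

In particular $H'=(1+O(\varphi))H>0$, and $r'\le(\frac12+C\epsilon)H^\gamma\le(H')^\gamma$.

Put $\xi=\delta/H^{\gamma+1}\in(0,\frac12]$. By (2), $s_2-s_1=bH-2\delta+O(\varphi b^2)$. Since $b^2\le bH=\xi^qH^{\gamma+1}$,

$$
\frac{\delta'}{H^{\gamma+1}}=(1-\tau)\xi+\tau\big((1+O(\varphi))\xi^q-\xi\big).
$$

As $q\ge\frac12$, we have $(1-2^{q-1})\xi^q\le\xi^q-\xi\le\sqrt\xi-\xi\le\frac14$. So the right side lies between $\xi^q/C$ and $\frac38+O(\varphi)$. For small $\varphi$ this yields

$$
\xi^q/C\le\xi'\le\tfrac12 . \tag{7}
$$

Finally, $H+r<4\varphi^2$ at the time of (4). Summing the second inequality in (6) shows that $H'\le4\varphi^2$, and that the sum of $r+\sigma$ over all steps since that time is $O(\varphi^2)$. The total movement of $u$ and of $f_1$ is therefore $O(\varphi^2)$. This closes the induction.

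The orbit has finite length, so it converges. Along it, $-(g_1+g_2)=2f_1+H\ge\varphi$. Hence the limit is not the minimizer.

*Step 3: entering the trap from $u^0=y$.* First consider inputs with $y_1=y_2=0$ and $\|y-\hat u\|_\infty\le c_0R/2$. Nodes 1 and 2 then stay at zero. On $I$,

$$
u^{k+1}-y=(1-\tau_k)(u^k-y)+\tau_kE(u^k,y),\qquad E_i(u,y)=\frac1{T_i(u)}\sum_{j\sim i}|u_i-u_j|^{-q}(u_j-y_i).
$$

On $\mathcal B\times\mathcal B$ we have $E=O(\epsilon R)$ and $DE=O(\epsilon)$. By induction the orbit stays in $\mathcal B$, and uniformly in $k$,

$$
u^k-y=O(\epsilon R),\qquad \partial u^k_I/\partial y_I=\mathrm{Id}+O(\epsilon).
$$

By (3), there is an $n$ such that $r\le\varphi^{2\gamma+2}$ at time $n$ for all these inputs. The map $y_I\mapsto\hat u_I-(u^n_I-y_I)$ is a contraction of the box of inputs into its interior. At its fixed point $u^n=\hat u$, so $f_1=\varphi$ and $H=\varphi^2$ at time $n$. By (3), all conditions in (4) except $\delta>0$ hold at time $n+1$.

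Each map $y_I\mapsto u_I^k$ is a local diffeomorphism, and $H$ is strictly increasing in $u_j$ for $j\in N_2\setminus N_1$. A small change of $y_I$ therefore makes the values $H_0,\dots,H_n$ all nonzero, while preserving $H_n>0$ and the conditions just obtained.

Now replace $y_2$ by $t>0$ and let $t\to0$. The iterates up to time $n+1$ tend to the previous ones, and (2) gives

$$
\delta_{k+1}=|\delta_k|^q\big(\tau_kH_k+o(1)\big)\qquad(0\le k\le n).
$$

So for small $t$ there is no tie up to time $n+1$, and all of (4) holds at that time. Both properties are open in $y$, and Step 2 applies. ∎

**Remark 1 (The Role of $\mu$).** The substitution $(u,y,\mu)\mapsto(\lambda u,\lambda y,\lambda^{-q}\mu)$ maps orbits to orbits and minimizers to minimizers. Increasing $\mu$ therefore only rescales the failing set. For all sufficiently large $\mu$, that set has interior points in the unit ball.

The standard remedy for singular weights is to truncate them. Our examples bound its cost from below.

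**Corollary 1 (Cost of Truncation).** *Fix an input constructed in Theorem 2, and replace each weight in the weighted average $u_i+s_i$ by $\max(|\nabla_eu|,\varepsilon)^{-q}$. There is $c_1>0$ such that, for all small $\varepsilon$, the resulting iterates satisfy $L(u^k)-\min L\ge c_1$ whenever*

$$
k\le c_1\varepsilon^{2p-3}\ \ (p<3/2),\qquad k\le c_1\log(1/\varepsilon)\ \ (p=3/2).
$$

*Proof.* Here constants may depend on the input. On the untruncated orbit, (7) keeps $\xi$ bounded below. If $\gamma>1$, then (6) gives $H_{k+1}^{1-\gamma}\le H_k^{1-\gamma}+C$, so eventually

$$
\delta_k\ge k^{-(\gamma+1)/(\gamma-1)}/C=k^{-1/(3-2p)}/C .
$$

If $\gamma=1$, it gives $\delta_k\ge e^{-Ck}$. The two iterations agree until some gap falls below $\varepsilon$. Until then, by Lemma 1, the objective is at least its value at the non-optimal limit. ∎

### 3.2 Effect of Random Step Sizes

From now on $3/2<p<2$, so $0<q<1/2$. The $\tau_k$ are independent and uniform on a fixed interval $J\subseteq[1/2,1]$ of positive length.

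**Definition 2 (Regular and Stable States).** For a state $u$ without ties, let $\kappa_e(u)=|\nabla_es(u)|/|\nabla_eu|$. The state is *$M$-regular* if $\kappa_e(u)\le M$ for all $e$. It is *$M$-stable* if it is $M$-regular and $u+\tau s(u)$ is $M$-regular for at least half of the $\tau\in J$, by measure.

A random step is unlikely to shrink a gap by a large factor, whereas a step with large $\kappa_e$ usually expands it. Since gaps are bounded, large values of $\kappa_e$ must be rare.

**Lemma 2 (Typical Orbits).** *If $u^0$ has no ties, the following hold almost surely.*

*(a) No iterate has a tie, and $u^k$ converges to a point $u^*$ with $s(u^*)=0$.*

*(b) For every integer $M\ge2$, the times at which $u^k$ is not $M$-stable have upper density at most $C/\log M$.*

*(c) The sequence $\max_e\big(\log^+(|\nabla_eu^k|/|\nabla_eu^{k+1}|)\big)^2$ has bounded Cesàro means.*

*Proof.* (a) At each step, only finitely many values of $\tau$ create a tie. By Lemma 1 the orbit is bounded and $s(u^k)\to0$. Taking expectations in Lemma 1 also shows that, almost surely,

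$$
\sum_k\sum_i|g_i(u^k)||s_i(u^k)|<\infty . \tag{8}
$$

Choose a limit point $u^*$ for which $\mathcal A=\{i:g_i(u^*)\ne0\}$ has the largest size. Suppose the orbit does not converge. Then it leaves infinitely often some closed ball about $u^*$ on which $|g_i|$ is bounded below for $i\in\mathcal A$.

Follow the orbit from ever closer visits to $u^*$ until its next exit. The exit points accumulate at a boundary point $u^{**}$. By (8), $u_i^{**}=u_i^*$ for $i\in\mathcal A$. By maximality, $g_i(u^{**})=0$ for $i\notin\mathcal A$. Hence $\langle g(u^{**})-g(u^*),u^{**}-u^*\rangle=0$, which contradicts strong convexity.

(b), (c) If $\max(|\alpha|,|\beta|)=1$, then $|\alpha+\tau\beta|\le2$ and $\mathbb P(|\alpha+\tau\beta|\le t)\le4t/|J|$. Consequently

$$
\log\frac{|\nabla_eu^{k+1}|}{|\nabla_eu^k|}=\log^+\kappa_e(u^k)+Z_{e,k}, \tag{9}
$$

where the fourth moments of $Z_{e,k}$, conditional on the past, are uniformly bounded.

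Averages of martingale differences with bounded variances tend to zero almost surely. Hence $\limsup_n\frac1n\sum_{k<n}Z_{e,k}^2\le C$, which proves (c). The partial sums of the left side of (9) are bounded above, so $\limsup_n\frac1n\sum_{k<n}\log^+\kappa_e(u^k)\le C$. Thus the times at which $u^k$ is not $M$-regular have upper density at most $C/\log M$.

By the same martingale law, this bound also holds for the upper average of the conditional probabilities that $u^{k+1}$ is not $M$-regular. Markov's inequality gives (b). ∎

### 3.3 Structure of Non-Optimal Limits

Fix an exponent $a$ with

$$
2q<a<1 .
$$

This is possible precisely because $p>3/2$. Call a state without ties *coherent* if $|\nabla_es|\le|\nabla_eu|^a$ for all $e$. If $s(u^*)=0$, then for each $M$, all $M$-regular states close enough to $u^*$ are coherent.

When a group of nodes moves together, the forces on them must be proportional to their total weights. We parametrize these forces and count dimensions.

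For a connected set $S$ of at least two nodes, with induced edge set $\mathcal E(S)$, define a manifold $\mathcal Z_S$ as follows.

- If $c=1$, its points are pairs $z=(\omega,\zeta)$, where $\omega=\pm1$ and $\zeta\in\mathbb R^S$ has mean zero and no tied edge. We put $t_i=\sum_{e\in\mathcal E(S),\,e\ni i}|\nabla_e\zeta|^{-q}$.
- If $c\ge2$, its points are pairs $z=(\omega,t)$, where $\omega\in\mathbb R^c$ is a unit vector and $t$ lies in the linear space of vectors $t_i=\sum_{e\ni i}w_e$ with $w\in\mathbb R^{\mathcal E(S)}$.

In both cases let $G_S(z)=(t_i\omega)_{i\in S}$. The dimension of $\mathcal Z_S$ is $|S|-1$ in the first case, and at most $c-1+\min(|S|,|\mathcal E(S)|)$ in the second. Hence $\dim\mathcal Z_S\le c(|S|-1)$, with strict inequality if $c\ge2$ and $|S|\ge4$.

A *pattern* consists of a partition $\mathcal P$ of $\mathcal V$ into connected cells and a family $\mathcal S$ of disjoint sets $S$ as above, each contained in a cell. Let $x$ range over the states that are constant on cells and have no tied edge between different cells. For $z=(z_S)_{S\in\mathcal S}$, let $G(z)$ equal $G_S(z_S)$ on each $S$ and zero elsewhere. Define the real analytic map

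$$
\Xi(x,z)_i=m_ix_i+\sum_{j\sim i}A(x_i-x_j)+G(z)_i .
$$

Also let $T_i^{\rm out}$ be $T_i$ with the edges inside the cell of $i$ omitted.

**Lemma 3 (Generic Inputs).** *For almost every $y$, every solution of $\Xi(x,z)=(m_iy_i)_i$, for every pattern, has these properties.*

*(a) $\mathcal S$ is the family of all cells with at least two nodes. If $c\ge2$, these cells have at most three nodes.*

*(b) $D\Xi(x,z)$ is invertible.*

*(c) For each $S\in\mathcal S$, the vector $(T_i^{\rm out}(x))_{i\in S}$ is not a multiple of $(t_i)_{i\in S}$.*

*Proof.* There are finitely many patterns. The domain of $\Xi$ has dimension at most $c|\mathcal P|+c\sum_S(|S|-1)\le cN$, and it has dimension $cN$ only if (a) holds. Otherwise the image of $\Xi$ is null. Part (b) follows from Sard's theorem.

For (c), it suffices to show that the regular points of $\Xi$ violating (c) form a null set, since their image is then null. Fix $z$ and $S$. For each other cell $P$, let $n^P_i$ be the number of neighbours of $i\in S$ in $P$. Then

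$$
(T_i^{\rm out}(x))_{i\in S}=(m_i)_{i\in S}+\sum_P n^P|x_S-x_P|^{-q},
$$

where the sum runs over adjacent cells. If one of the vectors $(m_i)_{i\in S}$ and $n^P$ is not a multiple of $t$, the right side is a multiple of $t$ only for a null set of $x$.

If they are all multiples of $t$, every $x$-derivative of $(\Xi_i)_{i\in S}$ has the form $(t_ih)_{i\in S}$ with $h\in\mathbb R^c$. Such vectors lie in the range of $DG_S$, as one sees by scaling $t$ and rotating $\omega$. The rows of $D\Xi$ indexed by $S$ then have rank at most $\dim\mathcal Z_S<c|S|$, so no $(x,z)$ is regular. Fubini's theorem completes the proof. ∎

Fix such a $y$. Suppose that $u^*$ is a limit of coherent states, with $s(u^*)=0$ and $g(u^*)\ne0$. Its *clusters* are the connected components of the graph on $\mathcal V$ formed by its tied edges. A cluster is *nontrivial* if it has at least two nodes. We take the clusters as the cells.

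For a state $u$, let $\rho(u)$ be the largest gap among the edges tied at $u^*$. Let $x$ and $v$ be constant on each cluster and equal there to the values of $u$ and $s(u)$ at its first node, in a fixed ordering of $\mathcal V$.

**Lemma 4 (Local Structure).** *In this situation the following hold.*

*(a) $g_i(u^*)\ne0$ exactly when $i$ lies in a nontrivial cluster. On each such cluster, the vectors $(|g_i(u^*)|)$ and $(T_i^{\rm out}(u^*))$ are not proportional.*

*(b) For each nontrivial cluster $S$, the vector $(|v_S|\,|\nabla_eu|^{-q})_{e\in\mathcal E(S)}$ approaches a finite subset of $(0,\infty)^{\mathcal E(S)}$ as $u\to u^*$ through coherent states.*

*(c) For coherent $u$ near $u^*$ and every $i$, we have $g_i(x)+T_i(u)v_i=O(\rho^{a-q})$.*

*(d) For coherent $u$ near $u^*$, we have $|u-u^*|\le C|s(u)|$.*

*Proof.* Take any sequence of coherent states tending to $u^*$. Call $i$ *active* if $g_i(u^*)\ne0$. Recall that $T_i|s_i|=|g_i|$ and $s_i\to0$. Along a subsequence, therefore, the limits

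$$
w_{ij}=\lim|s_i|\,|u_i-u_j|^{-q}\qquad(i\text{ active},\ j\sim i)
$$

exist and satisfy $\sum_jw_{ij}=|g_i(u^*)|>0$.

If $w_{ij}>0$, then $|u_i-u_j|\asymp|s_i|^{1/q}$, and coherence gives $|s_i-s_j|=o(|s_i|)$. Thus $j$ is active and $w_{ji}=w_{ij}$. The edges with positive $w$ therefore split the active nodes into connected sets $S$ of size at least two, each inside a cluster.

Let $v_S$ be the value of $s$ at the first node of such a set. On $S$ we have $s_i=v_S+o(|v_S|)$, and the values $u_i$ have diameter $O(|v_S|^{1/q})$. Hence every edge inside $S$ has positive $w$.

Define $z_S(u)\in\mathcal Z_S$ by taking $\omega=v_S/|v_S|$ and the following second coordinate. If $c=1$, take $\zeta=|v_S|^{-1/q}(u_i-\bar u_S)_{i\in S}$, where $\bar u_S$ is the mean over $S$. If $c\ge2$, take the vector $t$ given by the edge values $|v_S||\nabla_eu|^{-q}$. In both cases

$$
G_S(z_S(u))_i=v_S\sum_{j\in S,\ j\sim i}|u_i-u_j|^{-q}. \tag{10}
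$$

Along a further subsequence, $z(u)$ converges to a point $z\in\prod_S\mathcal Z_S$. Passing to the limit in $g_i+T_is_i=0$ at the active nodes, and using $g_i(u^*)=0$ at the others, gives $\Xi(u^*,z)=(m_iy_i)_i$ with $t_i=|g_i(u^*)|$. By Lemma 3, the sets $S$ are exactly the nontrivial clusters, and (a) holds.

Let $K$ be the set of all limits $z$ obtained in this way. Every coherent sequence tending to $u^*$ has a subsequence along which $z(u)$ converges to a point of $K$. A diagonal argument shows that $K$ is compact. It is discrete by Lemma 3(b), so it is finite.

Moreover, $z$ determines $w$. This is clear if $c=1$. If $c\ge2$, then $|S|\le3$, and on at most three nodes the sums $t_i$ determine the edge values. This proves (b).

By (b), all gaps in a cluster $S$ are comparable to their maximum $\rho_S$, and $|v_S|\asymp\rho_S^q$. Coherence gives $T_i(s_i-v_i)=O(\rho_S^{a-q})$ on $S$, while $s_i=v_i$ outside the nontrivial clusters. Also $g_i(u)-g_i(x)=O(\rho^{1-q})$. Since $g_i(u)+T_is_i=0$, we obtain (c).

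Finally, (c) and (10) give

$$
\Xi(x,z(u))-(m_iy_i)_i=O(|v|+\rho^{a-q})=O(|v|),
$$

because $a-q>q$ and $\rho^q=O(|v|)$. The inverse function theorem at the finitely many points of $\{u^*\}\times K$ yields $|x-u^*|=O(|v|)$. Since $|u-x|=O(\rho)$, part (d) follows. ∎

### 3.4 Convergence for $p>3/2$

Lemma 4(d) says that the distance to a non-optimal limit is at most a constant times the current step. We will contradict this by showing that the fastest cluster can hardly slow down.

The main point is that the weights inside a cluster have branch points as functions of $\tau$, whereas the remaining terms do not. The next lemma makes this usable even when large terms cancel. Its use of Noetherianity follows the method of Bautin ideals; see [9].

**Lemma 5 (Monodromy).** *Let finitely many functions $F_e$ be real analytic near $x^*$, and let $x^n\to x^*$ and $v^n\to0$. Suppose that each real quadratic $Q_{e,n}$ converges to a positive multiple of one nonnegative polynomial $Q$ of degree exactly two. For arbitrary real $\lambda_n$, put*

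$$
f_n(\tau)=\lambda_n\sum_eF_e(x^n+\tau v^n)\,Q_{e,n}(\tau)^{-q/2}.
$$

*Let the sets $J_n$ have measure bounded below by a positive constant and lie in a fixed compact subset of $\{\tau\in\mathbb R:Q(\tau)>0\}$. If $\sup_{J_n}|f_n-\Delta|\to0$ for a constant $\Delta$, then $\Delta=0$.*

*Proof.* Regard the sum as a function $\Phi(\tau,\vartheta)$ of a complex variable $\tau$ and a parameter $\vartheta$, which lists $x$, $v$ and the coefficients of the quadratics. The parameters converge to some $\vartheta^*$ with $v=0$. Hence each branch of $\Phi$ is holomorphic near $(\tau_0,\vartheta^*)$ whenever $Q(\tau_0)\ne0$.

The ring of holomorphic germs at this point is Noetherian. So for some $d$, the germ $\partial_\tau^{d+1}\Phi$ lies in the ideal generated by $\Phi,\dots,\partial_\tau^d\Phi$. On some disc about $\tau_0$, and for all large $n$, the corresponding branch of $f_n$ thus solves

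$$
f_n^{(d+1)}=\sum_{l=0}^da_{l,n}f_n^{(l)},
$$

with coefficients bounded uniformly in $n$. Call such a disc *admissible*. By Grönwall's inequality, $f_n$ is bounded on it by a constant times the norm of the jet $(f_n,\dots,f_n^{(d)})$ at any one of its points.

After passing to a subsequence, one admissible disc $D$ with real centre meets every $J_n$ in a set of measure bounded below. Along any further subsequence, the points lying in infinitely many $J_n\cap D$ form a set of positive measure.

Suppose the jets at the centre were unbounded. Dividing by their norms and using Montel's theorem would give a nonzero holomorphic function vanishing on such a set, which is impossible. So the $f_n$ are bounded on $D$. By Montel's theorem and the identity theorem, they converge to $\Delta$ locally uniformly on $D$.

Take a loop based at the centre of $D$ that winds once around each zero of $Q$. Continue the branch along the loop through a finite chain of admissible discs. Convergence on one disc bounds the jets at a point of the next, so Vitali's theorem carries the convergence to $\Delta$ along the chain. After the loop, each $Q_{e,n}^{-q/2}$ has been multiplied by $e^{-2\pi\mathrm iq}$. Therefore $\Delta=e^{-2\pi\mathrm iq}\Delta$, and $\Delta=0$. ∎

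**Lemma 6 (The Largest Gap Barely Changes).** *In the situation of Lemma 4, fix $M$ and let $u^n\to u^*$ be any sequence of $M$-stable states. Let $e_n$ be an edge tied at $u^*$ that attains $\rho_n=\rho(u^n)$. Then $\kappa_{e_n}(u^n)\to0$.*

*Proof.* Suppose not. Along a subsequence, $e_n$ is a fixed edge $e_*$ in a cluster $S$, and the quadratics

$$
Q_{e,n}(\tau)=\rho_n^{-2}\,|\nabla_eu^n+\tau\nabla_es(u^n)|^2\qquad(e\in\mathcal E(S))
$$

converge to polynomials $Q_e$, where $Q:=Q_{e_*}$ has degree exactly two.

Let $J_n$ be the set of $\tau\in J$ for which $u^n(\tau):=u^n+\tau s(u^n)$ is $M$-regular. If $Q$ has a real zero, delete from $J_n$ a fixed open interval of length $|J|/4$ about it. Then $|J_n|\ge|J|/4$. For $\tau\in J_n$, the states $u^n(\tau)$ tend uniformly to $u^*$ and are eventually coherent.

By Lemma 4(b), the rational function $Q_e/Q$ takes only finitely many values, all positive, on the infinite set $\limsup_nJ_n$. Hence each $Q_e$ is a positive multiple of $Q$. In particular, uniformly for $\tau\in J_n$, we have $\rho(u^n(\tau))=O(\rho_n)$ and $T_i(u^n(\tau))=O(\rho_n^{-q})$ on $S$.

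By Lemma 4(a), there are $i,j\in S$ with

$$
\Delta:=|g_j(u^*)|T_i^{\rm out}(u^*)-|g_i(u^*)|T_j^{\rm out}(u^*)\ne0 .
$$

Apply Lemma 4(c) to $u^n(\tau)$ at $i$ and $j$, take norms, and eliminate their common speed. Uniformly on $J_n$,

$$
|g_i(x^n+\tau v^n)|\,T_j(u^n(\tau))-|g_j(x^n+\tau v^n)|\,T_i(u^n(\tau))=O(\rho_n^{a-2q})\to0 .
$$

Separating the terms $T^{\rm out}$, we find that

$$
\rho_n^{-q}\Big(|g_i(x^n+\tau v^n)|\sum_{e\ni j}Q_{e,n}^{-q/2}-|g_j(x^n+\tau v^n)|\sum_{e\ni i}Q_{e,n}^{-q/2}\Big)\to\Delta
$$

uniformly on $J_n$, where the sums run over $\mathcal E(S)$. On states constant on clusters, $|g_i|$ and $|g_j|$ are real analytic near $u^*$, since they are nonzero there. Lemma 5 gives $\Delta=0$, a contradiction. ∎

**Theorem 3 (Generic Convergence).** *Let $3/2<p<2$. For every graph, every $c\ge1$ and every $\mu>0$, almost every input $y$ has the following property. For every initial state without ties and every interval $J\subseteq[1/2,1]$ of positive length, iteration (1) with independent steps uniform on $J$ converges almost surely to the minimizer of $L$.*

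*Proof.* Take $y$ as in Lemma 3 and an orbit satisfying Lemma 2. Suppose its limit $u^*$ has $g(u^*)\ne0$. By Lemma 2(b), the iterates are coherent on a set of times of density one, so Lemma 4 applies. Write $\rho_k=\rho(u^k)$ and $\ell_k=\log^+(\rho_k/\rho_{k+1})$.

*Step 1: the largest gap decays slowly.* For each $M$, Lemma 6 shows that $\ell_k\to0$ along the $M$-stable times. By Lemma 2(b), (c) and the Cauchy–Schwarz inequality, the other times contribute $O(1/\sqrt{\log M})$ to the upper average of $\ell_k$. Letting $M\to\infty$ gives

$$
\frac1n\sum_{k<n}\ell_k\to0 . \tag{11}
$$

*Step 2: the other nodes are rarely faster.* Let $I$ be the set of nodes outside the nontrivial clusters. For $i\notin I$ we always have $|s_i(u^k)|\le C\rho_k^q$.

The function $g_I$ is smooth near $u^*$. Let $\mathbf H$ be its derivative in $u_I$ at $u^*$, and let $\mathbf T=\operatorname{diag}(T_i(u^*))_{i\in I}$. As in Lemma 1,

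$$
\operatorname{diag}(m_i)\preceq\mathbf H\preceq2\mathbf T-\operatorname{diag}(m_i).
$$

So the spectrum of $\mathbf T^{-1/2}\mathbf H\mathbf T^{-1/2}$ lies in $(0,2)$. Put $r_k=|\mathbf T^{-1/2}g_I(u^k)|$, with $r_k=0$ if $I$ is empty. Then

$$
g_I(u^{k+1})=(\mathrm{Id}-\tau_k\mathbf H\mathbf T^{-1})g_I(u^k)+o(r_k)+O(\rho_k^q).
$$

Hence $r_{k+1}\le\lambda r_k+C\rho_k^q$ for some $\lambda<1$ and all large $k$.

Set $b_k=r_k/\rho_k^q$. Choose $\lambda'\in(\lambda,1)$ and $B\ge1$ with $\lambda B+C\le\lambda'B$, and let $\hat b_k=\max(b_k,B)$. Then $b_{k+1}\le\lambda'e^{q\ell_k}\hat b_k$, and so

$$
\log\hat b_{k+1}-\log\hat b_k\le q\ell_k-\log(1/\lambda')\,\mathbf 1\{b_{k+1}>B\}.
$$

Summing and using (11) shows that $b_k\le B$ on a set of density one. By Lemma 4(d), there is a constant $C_1$ such that

$$
|u^k-u^*|\le C_1\rho_k^q\quad\text{on a set of times of density one.} \tag{12}
$$

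*Step 3: the clusters travel too far.* Fix an integer $n_0$. By (11), there are arbitrarily large $k$ satisfying (12) for which $u^k,\dots,u^{k+n_0}$ are coherent and $\ell_k+\dots+\ell_{k+n_0}\le1$.

For $i\notin I$, the direction of $-s_i(u^l)$ tends to that of $g_i(u^*)\ne0$. Since $g_I(u^*)=0$, for all large $l$ we have

$$
\langle g(u^*),-s(u^l)\rangle\ge\frac1C\sum_{i\notin I}|s_i(u^l)|\ge0 .
$$

At coherent times the last sum is at least $\rho_l^q/C$, by Lemma 4(b). Therefore

$$
\langle g(u^*),u^k-u^*\rangle=\sum_{l\ge k}\tau_l\langle g(u^*),-s(u^l)\rangle\ge\frac{n_0}{C_2}\,\rho_k^q ,
$$

with $C_2$ independent of $n_0$. For large $n_0$ this contradicts (12). Hence $g(u^*)=0$. ∎

*Proof of Theorem 1.* The first assertion follows from Theorem 2. For the second, fix a graph and $c$, and take $\mu=1$. Almost every $y$ has no ties. By Theorem 3 and Fubini's theorem, almost every schedule gives convergence to the minimizer from $u^0=y$ for almost every $y$. There are countably many graphs and values of $c$, so almost every schedule works for all of them at once. The scaling in Remark 1 extends this to every $\mu>0$. ∎

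**Remark 2.** Taking $J=[1-\eta,1]$ gives fixed reliable schedules arbitrarily close to the one used in pL-UFG. Random step sizes have been used before to avoid strict saddle points of non-convex objectives [6]. Here the objective has only one critical point, and the false limits come from the degeneration of the factors $1/T_i$.

### 3.5 Limitations and Future Studies

Theorem 2 includes the constant schedule $\tau_k\equiv1$, but Theorem 3 does not. We have not determined whether that particular schedule is reliable for $p>3/2$. Theorem 3 also gives no rate.

The failing sets in Theorem 2 are open for one channel, and we make no claim that they are large. They embed in several channels as rank-one inputs, which form a null set. Whether additional channels restore generic convergence for $p\le3/2$ remains open, as does the threshold for the other functions $\phi$ considered in [16].

## 4 Concluding Remarks

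We have determined for which $p\in(1,2)$ the descent property of pL-UFG can be improved, by a choice of step sizes, to convergence to its implicit layer for almost every input. For $p\le3/2$ this is impossible for every $\mu$, because two neighbouring nodes can stall together on an open set of inputs. For $p>3/2$ an arbitrarily small perturbation of the step sizes suffices on every graph.
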